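# Drawing the actions once: a short proof of the Kalai–Solan theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Solan proved that in a finite Markov decision problem in which actions affect neither the states nor the signals, an automaton of bounded size gains nothing by randomizing its actions. We give a short proof by averaging. Draw one action for each state of the automaton before play begins, and use it at every visit to that state. On average over the draws, the expected payoff of each stage is unchanged, so some outcome of the draws does at least as well as the original automaton. The proof uses no long-run frequencies, no beliefs about the state of the world, and no state-by-state optimization.

*JEL classification:* C61; C44

*Keywords:* Finite automata; Randomization; Markov decision problems

## 1. Introduction

A theorem of Kalai and Solan [3] says that a decision-maker with bounded memory, who has no influence on his environment or on his signals, may as well choose his actions deterministically. How much must one know about the long-run behavior of the environment in order to prove this?

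The answer given in this note is that one needs to know nothing about it. The payoff of a stage depends on just one choice of action. Its expectation is therefore the same whether the action of a memory state is drawn afresh at each visit or once and for all. The theorem follows because a random variable cannot always fall below its mean.

We first recall the earlier work. The proof in [3] passes to the long-run frequencies of the states of the world and of the automaton. From these it forms the conditional distribution of the world given each state of the automaton, setting aside states of frequency zero. It then selects a best action against each conditional distribution. The proof below needs none of these steps. It shares with [3] only the observation that changing the actions does not change the evolution of the states.

The tools we use instead are not new. Drawing all choices in advance is how Kuhn [4] turns a behavior strategy into a mixed strategy. Chatterjee et al. [2] fix the whole sequence of coin tosses in advance to remove randomization from plans under partial observation, but the resulting plans need not respect a bound on memory. The closest antecedent is a remark of Berg et al. [1, Section 3.2] on finite-state estimators fed with i.i.d. samples: the risk of a random output rule is an average of the risks of deterministic ones. We carry out that averaging for an automaton that acts at every stage of a changing environment. Such an automaton is in general not equivalent to a lottery over finitely many deterministic-action automata (compare Main and Randour [5]). The point is that matching its expected payoff, one stage at a time, is enough.

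The model is that of [3]. A Markov decision problem (MDP) with partial observation has finite sets of states of the world, actions and signals, and a given initial state. If action $a$ is taken in state $\omega$, the decision-maker earns $r(\omega,a)$, and a signal and a new state are drawn from distributions determined by $(\omega,a)$. The MDP is *noninteractive* if these distributions do not depend on $a$.

An *automaton* has a finite set of states, one of them initial, and two rules.

- The *action rule* assigns to each state $s$ a distribution $f(s)$ over actions. The action is drawn from it anew at each visit to $s$.
- The *transition rule* assigns to each state and signal a distribution over the next state.

The set of automata with at most $n$ states is denoted by $C(n)$. An automaton is *deterministic-action* if each $f(s)$ is concentrated on one action. Its transitions may still be random.

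Write $g_k(C)$ for the expected payoff of the automaton $C$ at stage $k$. Its *average payoff* and, for $0<\lambda<1$, its *discounted payoff* are¹

$$\gamma(C)=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N g_k(C),\qquad \gamma_\lambda(C)=\lambda\sum_{k\ge1}(1-\lambda)^{k-1}g_k(C).$$

**Example 1** (One toss or many). The weather repeats the cycle rainy, rainy, sunny. The decision-maker earns 1 for carrying an umbrella on a rainy day or leaving it behind on a sunny day, and 0 otherwise. A one-state automaton that tosses a fair coin each morning earns 1/2 in expectation on every day.

Suppose instead that the coin is tossed once, to choose between "always carry it" and "never carry it." The behavior is quite different, yet the expected payoff is again 1/2 on every day. So one of the two constant rules must earn at least 1/2 on average. In fact they earn 2/3 and 1/3.

**Theorem 1** (Kalai and Solan [3]). *In a noninteractive MDP, let $C$ be any automaton in $C(n)$. Then $\gamma(D)\ge\gamma(C)$ for some deterministic-action automaton $D\in C(n)$. The same holds with $\gamma_\lambda$ in place of $\gamma$, for each fixed $\lambda$.*

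Section 2 gives the proof, followed by two examples that show its limits.

¹ The states and actions form a finite Markov chain, so the limsup is a limit, and $\gamma$ is the expected average payoff of [3]. The proof does not use this convergence.

## 2. Proof of Theorem 1 and examples

**Proof of Theorem 1.** Let $\omega_k$ and $s_k$ be the states of the world and of $C$ at stage $k$. As the MDP is noninteractive, this sequence of states is generated without reference to the actions, so the same sequence serves for every action rule.

Independently of this sequence, draw once for each state $s$ of $C$ an action $a_s$ with distribution $f(s)$. Let $D\in C(n)$ be $C$ modified to play $a_s$ at every visit to $s$. Given $(\omega_k,s_k)$, the action $a_{s_k}$ has distribution $f(s_k)$, just as the action of $C$ does. Hence, with $\mathbf E$ denoting the mean over the draws,

$$g_k(C)=\mathbf E\,[g_k(D)]\qquad\text{for every }k. \tag{1}$$

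Average (1) over $k\le N$ and let $N\to\infty$. The draws have finitely many outcomes, and the limsup of a finite sum is at most the sum of the limsups, so $\gamma(C)\le\mathbf E[\gamma(D)]$. Thus $\gamma(D)\ge\gamma(C)$ for some outcome. For $\gamma_\lambda$, take the discounted sum of (1) instead. □

Example 2 shows why the argument cannot be applied to the transition rule. Example 3 shows that actions must not be allowed to affect the signals. That they must not affect the states of the world is shown in [3, Example 4].

**Example 2** (Drawing a transition once). We use the automaton of [3, Example 2]. The weather is as in Example 1, and each day's weather is signaled after that day's action. The automaton has two states, *Carry* (initial) and *Leave*, named for their actions. A sunny signal sends it to *Carry*. A rainy signal moves it from *Carry* to *Leave* with probability 1/2, and otherwise does not change its state.

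The expected payoffs over a cycle are $1,\ 1/2,\ 3/4$. If the random transition is drawn once and then reused, they become $1,\ 1/2,\ 1/2$. The analogue of (1) fails on the third day, because that day's payoff can depend on two uses of the same transition.

**Example 3** (Actions that affect signals).² After the first stage, the world moves to *Left* or *Right* with equal probabilities and stays there. The actions are *Left*, *Right* and *Test*. The payoff is 1 if the action names the current state of the world, and 0 otherwise. The action *Test* reveals the current state, and the other actions produce a blank signal.

Consider an automaton with two states, one for each guess. It plays its guess with probability $1-\varepsilon$ and tests with probability $\varepsilon$, where $0<\varepsilon<1/2$. It changes its guess only when a test reveals the other side. Almost surely its guess is eventually correct forever, so its average payoff is $1-\varepsilon>1/2$.

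A deterministic-action automaton in $C(2)$ has at most two actions. If *Test* is not among them, its play is independent of the world. If *Test* is among them, it never plays one of *Left* and *Right*. In both cases it earns at most 1/2.

² Example 3 of [3] concerns the same hypothesis. The automaton displayed there randomizes only in its transitions, so we give a separate example.

## 3. Interpretation and discussion

1. *On what the proof uses.* The proof never uses the Markov property of the world or the finiteness of its set of states. Theorem 1 therefore holds, with the same proof, for any process of states and signals that is unaffected by the actions. We still require finitely many actions and a bounded measurable payoff function. In this generality long-run frequencies need not exist.

2. *On the payoff criterion.* Outside the finite Markov model, the limsup in $\gamma$ cannot be replaced by a liminf. In Example 1, let rainy and sunny seasons alternate, with the $j$th season lasting $j!$ days. The daily coin toss still earns 1/2 in expectation at every stage, while the average payoffs of both constant rules have liminf 0.

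3. *On the two proofs.* Both proofs keep the transition rule of $C$ and change only its actions. The proof in [3] also identifies the best action in each state, and the long-run frequencies are needed for that purpose. Theorem 1 asks only for actions that do no worse than the original ones, and averaging supplies them.

4. *Open problems.* Kalai and Solan ask when random transitions help, and by how much. Example 2 shows that drawing in advance does not settle these questions, and we make no claim about them.
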